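# Rank-Adaptive Error Bars for Tomography with Any Single-Copy Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of rank $r$ in dimension $d$ has only $O(rd)$ parameters. An error bar, however, is reliable only if it is valid for all states, and these have $d^2-1$. Existing confidence regions for general measurements pay for the larger number, while regions that pay for the smaller one have required special measurement designs. We remove this trade-off. For every POVM applied independently to $n$ systems, and for every estimate of the state, the data yield a valid upper bound on the squared error that exceeds the true value by at most a constant factor and an additive term $\tilde O(d/n)$. The error is measured by the Hellinger distance between outcome distributions. This gives confidence regions that are valid for all states and have squared diameter $\tilde O(rd/n)$ whenever the state happens to have rank $r$. Both bounds are optimal up to logarithms in the worst case over POVMs. Both fail for measurements on pairs of systems, where $d^2/n$ can be unavoidable. The proof depends on operator positivity, and the first bound is false for classical models with the same number of parameters.

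---

A probability distribution on $d$ points is fixed by $d-1$ numbers. A density operator in dimension $d$ needs $d^2-1$. In the laboratory most of these are idle, because one usually tries to prepare a pure state, and a state of rank $r$ has fewer than $2rd$ parameters. If the rank were known, $n$ measurements would determine the outcome statistics up to a squared error of roughly $rd/n$ instead of $d^2/n$. For a pure state of ten qubits, the two parameter counts differ by a factor of about five hundred. But the rank is not known, and an error bar that holds only if the preparation worked as intended is of little use. The question is whether the data can *certify* the smaller error.

Christandl and Renner [1] and Blume-Kohout [2] put tomographic error bars on a rigorous footing with confidence regions that assume nothing about the state and apply to any measurement. Later constructions include Refs. [3–6]. The generality has a price. The regions of Ref. [1] contain a margin whose square is of order $d^2/n$ times a logarithm, however pure the state is. The loss is not an artefact of the analysis: for some measurements, every region that contains the maximum likelihood estimate has squared diameter of order at least $d^2/n$ at a pure state (Supplemental Information, Section 3).

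Compressed sensing [7] does exploit low rank. Ref. [1] closes by contrasting the two approaches: one converges fast but prescribes the measurement, and the other accepts any measurement. Error bars that shrink with the rank have since been obtained for Pauli measurements, random isotropic or restricted-isometry designs, and 2-designs [8–11]. The closest work to ours is that of Carpentier, Eisert, Gross and Nickl [9]. Building on unbiased risk estimation [12], they used the fact that a squared Euclidean norm in $d^2$ dimensions can be estimated to accuracy $\sqrt{d^2}/n$, which is no larger than $rd/n$. These results rely on the special geometry of the measurement. A general POVM need not be isotropic or even informationally complete, and its noise depends strongly on the unknown state.

Here we show that no assumption on the POVM is needed. Attaching an error bar to an estimate costs about $d/n$, whichever measurement was used and however the estimate was obtained. Counting parameters does not explain this. For general distributions on $d^2$ points, estimating the distance to a given candidate within a constant factor takes $\Omega(d^2/\log d)$ samples, even at constant accuracy [13, 14]. For distributions produced by the Born rule, we find that $\tilde O(d)$ samples suffice.

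We first fix the setting and state the error bar theorem (Theorem 1), together with a simpler version that has explicit constants (Theorem 2). We then derive rank-adaptive confidence regions (Corollary 1) and show what cannot be improved (Theorem 3). All proofs are in the Supplemental Information.

*General Scenario.—* Let $\{E_x\}_{x\in\mathcal X}$ be a known POVM on $\mathbb C^d$, with $d\ge2$ and finitely many outcomes. None of our bounds depends on the number of outcomes. The POVM is applied independently to $n\ge 2$ systems in the unknown state $\rho$. This is the case of independent measurements in Ref. [1], where identical preparation is justified by the de Finetti theorem. A randomly chosen setting is simply part of the outcome $x$. Fixed settings are treated in Section 3 of the Supplemental Information.

Write $p_\sigma(x)=\operatorname{tr}[E_x\sigma]$. We measure errors by the Hellinger distance $h$ between outcome distributions,

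$$
h^2(\rho,\sigma)=\sum_x\Big(\sqrt{p_\rho(x)}-\sqrt{p_\sigma(x)}\Big)^2 .
$$

This is the natural scale for a given measurement, because telling two known states apart takes $\Theta(1/h^2)$ repetitions. It also controls the POVM seminorm used in Ref. [1], since $\sum_x|\operatorname{tr}[E_x(\rho-\sigma)]|\le 2h(\rho,\sigma)$.

A *confidence region of level* $1-\varepsilon$ is a data-dependent set that contains $\rho$ with probability at least $1-\varepsilon$, for every $\rho$. Throughout, $0<\varepsilon\le\frac12$ and

$$
\Lambda=\ln(n/\varepsilon).
$$

The letters $C$ and $c$ denote positive universal constants, and $\tilde O$ hides powers of $\Lambda$.

*Reliable Error Bars.—* Let $\hat\sigma$ be any state chosen independently of the $n$ outcomes. It may be the intended state, or an estimate computed from another part of the data by any method.

**Theorem 1 (Error Bars for Any Estimate).** *For every POVM, every $\hat\sigma$, and all $n$ and $\varepsilon$, there is a function $R$ of the outcomes such that, for every $\rho$, with probability at least $1-\varepsilon$,*

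$$
h^2(\rho,\hat\sigma)\;\le\;R\;\le\;C\Big(h^2(\rho,\hat\sigma)+\frac{d\Lambda^2}{n}\Big). \tag{1}
$$

The left inequality says that the ball of radius $\sqrt R$ around $\hat\sigma$ is a confidence region. The right inequality says that a good estimate is always recognised as good. One may therefore fit a low-rank state, a tensor network or any other ansatz. A wrong ansatz makes the error bar larger but does not affect its validity.

To see the idea, put $p=p_\rho$ and $q=p_{\hat\sigma}$. Up to a factor of two, $h^2$ equals $\sum_x(p-q)^2/(p+q)$. With a known denominator this would be a quadratic form in at most $d^2$ variables. We show that, after a small increase of the denominator, such a form can be estimated up to a constant factor and an additive term of order $d/n$. Starting from $q$ as the denominator already gives the following result, in which $\chi^2(\rho\|\hat\sigma)=\sum_x(p-q)^2/q$.

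**Theorem 2 (Explicit Error Bars).** *Let $k=\lceil8\ln(1/\varepsilon)\rceil$, $n\ge2k$ and $\eta=25d/\lfloor n/(2k)\rfloor$. For every POVM and every $\hat\sigma$ there is a statistic $R$, obtained from one convex minimisation and linear algebra, such that for every $\rho$, with probability at least $1-\varepsilon$,*

$$
h^2(\rho,\hat\sigma)\le R\le 6\chi^2(\rho\|\hat\sigma)+5\eta .
$$

This extends the $\chi^2$-tolerant tests of Ref. [14], with the square root of the number of outcomes replaced by $d$.

The main difficulty is to replace $\chi^2$ by $h^2$. Outcomes whose probability is underestimated by a large factor $L$ contribute $L$ times more to $\chi^2$ than to $h^2$. They have to be found so that the denominator can be corrected. In a classical model, finding them can be nearly as hard as learning the whole distribution.

In quantum theory it is much easier. Suppose that a reference state $Q$ satisfies $\operatorname{tr}[Q^{-1}\rho]\le d$. We show that the set of outcomes on which $p_\rho$ exceeds $Lp_Q$ can be specified approximately with only $\tilde O(d/L)$ bits. The gain $1/L$ cancels the loss $L$. As a result, the denominator can be learned up to a constant factor at cost $\tilde O(d/n)$, for states of any rank.

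*Confidence Regions.—* Let $h_r(\rho)$ be the $h$-distance from $\rho$ to the set of states of rank at most $r$.

**Corollary 1 (Rank-Adaptive Confidence Regions).** *For every POVM, and all $n$ and $\varepsilon$, there is a data-dependent convex set $\Gamma$ of states such that, for every $\rho$, with probability at least $1-\varepsilon$, both $\rho\in\Gamma$ and*

$$
\operatorname{diam}_h(\Gamma)^2\le C\min_{1\le r\le d}\Big(h_r(\rho)^2+\frac{d\Lambda(r+\Lambda)}{n}\Big). \tag{2}
$$

*Moreover, $h_r(\rho)^2\le2\tau_r$, where $\tau_r$ is the sum of all but the $r$ largest eigenvalues of $\rho$.*

The construction does not take the rank as an input. It has a simple operational reading. Let $\rho$ have rank $r$, and consider all states that the measurement could distinguish from $\rho$ in $N$ repetitions if both were known in advance. After $\tilde O(rdN)$ repetitions, $\Gamma$ excludes all of them at once, including those of full rank. The corresponding factor for likelihood-based regions is $d^2$.

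Bounds for other figures of merit follow by optimising over $\Gamma$. For example, if $\|\sigma-\rho\|_1\le\kappa\,h(\sigma,\rho)$ for all states $\sigma$, then $\Gamma$ has trace-norm diameter $\tilde O(\kappa\sqrt{rd/n})$. The constant $\kappa$ need not be known. For a 4-design one may take $\kappa=12\sqrt r$ (Section 3). This recovers the rate $r\sqrt{d/n}$, which is optimal for non-adaptive single-copy measurements [16].

*Limits.—* The next theorem shows that the dependence on $d$ and $r$ is the right one, and that the restriction to single copies is necessary.

**Theorem 3 (Lower Bounds).** *Let $n\ge d^{10}$ and $\varepsilon\le1/10$. Each of the following statements holds for a suitable POVM and every confidence region $\Gamma$ of level $1-\varepsilon$, with probability at least $1/5$ under the indicated state.*

1. *At a fixed pure state $\rho_0$, $\operatorname{diam}_h(\Gamma)^2\ge c\,d/n$.*
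2. *For given $r\le d/2$, at some state of rank $r$, $\operatorname{diam}_h(\Gamma)^2\ge c\,rd/n$. This holds even if $\Gamma$ need only be valid for states of rank $r$.*
3. *For a POVM on two copies, applied to $n$ pairs and with $h$ defined by its outcome distributions, $\operatorname{diam}_h(\Gamma)^2\ge c\,d^2/n$ at $\rho_0$.*

By part 1, the additive term in (1) is needed, up to logarithms, even when the estimate is exactly right. By part 3, a cost of $d^2$ cannot be avoided in the full generality of Ref. [1], which allows joint measurements.

*Conclusion.—* For independent measurements, error bars can be valid for all states, apply to any POVM, and shrink at the low-rank rate. The cost of certifying an estimate is set by the dimension of the Hilbert space rather than by the number of parameters of the state.

The results have limitations. The constant in Theorem 1 is large and we have not optimised it. We have no efficient algorithm for learning the denominator, or for the low-rank fit in Corollary 1. Theorem 2 needs neither step. Our optimality statements concern the distance $h$ and the worst case over POVMs, and we do not claim the optimal trace-norm rate for each individual measurement. Adaptively chosen measurements remain open.

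---

# Supplemental Information

Section 1 proves Theorems 1 and 2 and Corollary 1. Section 2 proves Theorem 3, and Section 3 collects remarks.

## 1 Statements and Proofs

We discard outcomes with $E_x=0$. Sums without an index run over $x\in\mathcal X$, and inequalities between functions are pointwise. We write $f[t]=\sum ft$ and $a_+=\max(a,0)$. The true distribution is always $p=p_\rho$, and $\hat P$ is the empirical distribution of the sample in use. For $a,b\ge0$,

$$
(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}\le2(\sqrt a-\sqrt b)^2, \tag{3}
$$

with the convention $0/0=0$.

### Estimating a quadratic form

Let $V$ be the real span of the functions $p_\sigma$. Its dimension $D$ is at most $d^2$. For a weight $v>0$, choose a basis $f_1,\dots,f_D$ of $V$ that is orthonormal for $\langle f,g\rangle_v=\sum fg/v$, and put

$$
\phi(x)=\frac{(f_1(x),\dots,f_D(x))^{T}}{v(x)},\qquad K_v(x)=|\phi(x)|^2 .
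$$

Then

$$
\sum v\,\phi\phi^{T}=\mathbf 1,\qquad \sum vK_v=D, \tag{4}
$$

and $\sum g\phi$ is the coordinate vector of $g\in V$.

The first lemma is a version of Lewis's change of density [17]. It says that a little extra weight limits the influence of every outcome.

**Lemma 1.** *For every $v_0\ge0$ and $\eta>0$ there is a weight $v>0$ such that*

$$
v\ge v_0,\qquad\sum(v-v_0)\le\eta,\qquad K_v\le d^2/\eta .
$$

*Proof.* Fix any basis of $V$, and let $b_x\in\mathbb R^D$ be the vector of its values at $x$. These vectors are nonzero and span $\mathbb R^D$. With $G(v)=\sum b_xb_x^T/v(x)$ we have $K_v(x)=b_x^TG(v)^{-1}b_x/v(x)^2$. Minimise

$$
\Phi(v)=\ln\det G(v)+\frac D\eta\sum v
$$

over positive $v\ge v_0$.

By the Cauchy–Binet formula, $\det G(v)=\sum_{|I|=D}c_I\prod_{x\in I}v(x)^{-1}$ with $c_I\ge0$. Hence $\Phi$ is convex. Every $x$ belongs to some $I$ with $c_I>0$, so $\Phi\to\infty$ when any coordinate tends to $0$ or $\infty$. A minimiser therefore exists.

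At the minimiser, $\partial\Phi/\partial v(x)=D/\eta-K_v(x)$ is nonnegative, and it vanishes wherever $v(x)>v_0(x)$. This gives the bound on $K_v$. By (4), it also gives

$$
\sum(v-v_0)\le\sum_{v>v_0}v=\frac\eta D\sum_{v>v_0}vK_v\le\eta .\qquad\square
$$

**Lemma 2.** *Let $k=\lceil8\ln(1/\varepsilon)\rceil$, $b=\lfloor n/(2k)\rfloor\ge1$ and $\eta=25d/b$. Let $q=p_{\hat\sigma}$, and let $v\ge q$ be a weight with $K_v\le d^2/\eta$. Put $\xi=\sum(p-q)^2/v$. There is a statistic $S$ of $n$ outcomes such that, for every $\rho$, with probability at least $1-\varepsilon$,*

$$
\xi\le S\le3\xi+2\eta .
$$

*Proof.* Let $z=\sum(p-q)\phi$. Since $p-q\in V$, we have $|z|^2=\xi$. Let $Y$ and $Y'$ be the averages of $\phi(x_i)-\sum q\phi$ over two disjoint batches of $b$ outcomes, and put $U=Y\cdot Y'$. If $M$ is the covariance matrix of $\phi$ under $p$, then

$$
\mathbb EU=\xi,\qquad\operatorname{Var}U=\frac{2z^TMz}{b}+\frac{\|M\|_2^2}{b^2},
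$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

By $q\le v$ and (4),

$$
0\le M\le\sum p\,\phi\phi^T\le\mathbf 1+T,\qquad T=\sum(p-q)\phi\phi^T .
$$

Put $g=(p-q)/v$. Using $2g(x)g(y)\le g(x)^2+g(y)^2$ and (4) again,

$$
\|T\|_2^2=\sum_{x,y}v(x)v(y)g(x)g(y)\big(\phi(x)\cdot\phi(y)\big)^2\le\sum vg^2K_v\le\frac{d^2\xi}{\eta}.
$$

With $s=\sqrt{\xi/\eta}$, it follows that $\|M\|_{\mathrm{op}}\le\|M\|_2\le d(1+s)$. Hence

$$
\operatorname{Var}U\le\eta^2\Big(\frac{2s^2(1+s)}{25}+\frac{(1+s)^2}{625}\Big)\le\frac{\eta^2(1+s^2)^2}{16}=\frac{(\xi+\eta)^2}{16}.
$$

Here we used that $s^2$, $s^3$ and $(1+s)^2$ are at most $\frac14$, $\frac13$ and $2$ times $(1+s^2)^2$, respectively.

By Chebyshev's inequality, $|U-\xi|\le(\xi+\eta)/2$ with probability at least $3/4$. By Hoeffding's inequality, the median $\tilde U$ of $k$ independent copies satisfies the same bound except with probability $e^{-k/8}\le\varepsilon$. Take $S=2\tilde U+\eta$. $\square$

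We will use the following comparison twice. If $A\ge1$ and $v\le A(p+q)+u$ with $u\ge0$, then

$$
h^2(\rho,\hat\sigma)\le2A\xi+\sum u. \tag{5}
$$

Indeed, where $v\le2A(p+q)$ we have $(p-q)^2/(p+q)\le2A(p-q)^2/v$. Elsewhere $(p-q)^2/(p+q)\le p+q\le v-A(p+q)\le u$. Now apply (3).

**Proof of Theorem 2.** Apply Lemma 1 with $v_0=q$, then Lemma 2, and set $R=2S+\eta$. The lower bound on $R$ is (5) with $A=1$ and $u=v-q$. The upper bound follows from $\xi\le\chi^2(\rho\|\hat\sigma)$. $\square$

### Learning the denominator

So far we have used only the dimension of $V$. We now use operator positivity.

Let $\mathcal C$ be a nonempty compact convex set of states, and let $W$ be the span of their supports. The *centre* $Q$ of $\mathcal C$ is the element that maximises the determinant on $W$. It is invertible on $W$. Differentiating $\ln\det((1-s)Q+s\sigma)$ at $s=0$ gives the Kiefer–Wolfowitz condition [18],

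$$
\operatorname{tr}[Q^{-1}\sigma]\le d,\quad\text{and hence}\quad\sigma\le dQ,\qquad\text{for all }\sigma\in\mathcal C. \tag{6}
$$

The next lemma is the key step. Its proof uses the PAC-Bayesian method with Gaussian perturbations [19], here applied to the covariance.

**Lemma 3.** *Let $\mathcal C$ have centre $Q$, let $m\ge9$ be an integer, and let $0<\delta<1$. From $n_0$ outcomes one can construct a nonempty compact convex set $\mathcal C'\subseteq\mathcal C$ with the following properties.*

*(a) If $\rho\in\mathcal C$, then $\rho\in\mathcal C'$ with probability at least $1-\delta$.*

*(b) For all $\sigma,\sigma'\in\mathcal C'$ and all $L>0$,*

$$
\sum\big(p_\sigma-128p_{\sigma'}-128Lp_Q\big)_+\le\zeta(n_0,L), \tag{7}
$$

*where*

$$
\zeta(n_0,L)=\frac{16}{n_0}\Big(\frac{2md}{L}+\ln\frac2\delta\Big)+32(1+L)e^{-m/6}.
$$

*Proof. Step 1: test functions.* For matrices $Z,Z'$ with $m$ columns in $W$, define the set of outcomes

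$$
B(Z,Z')=\{x:\operatorname{tr}[E_xZZ^\dagger]>32\operatorname{tr}[E_xZ'Z'^\dagger]\}.
$$

Let $\pi$ be the law under which all $2m$ columns are independent circular complex Gaussian vectors with mean zero and covariance $Q$. For $\sigma,\sigma'\in\mathcal C$ and $L>0$, let $\nu$ be the corresponding law with covariance $Q+\sigma/L$ for the columns of $Z$ and $Q+\sigma'/L$ for those of $Z'$.

The relative entropy contributed by one column of $Z$ is

$$
\operatorname{tr}[Q^{-1}\sigma]/L-\ln\det(\mathbf 1+Q^{-1}\sigma/L)\le d/L,
$$

by (6), and likewise for $Z'$. Thus $\mathrm{KL}(\nu\|\pi)\le2md/L$. Define

$$
t(x)=t_{\sigma,\sigma',L}(x)=\nu\big(x\in B(Z,Z')\big),\qquad a=p_\sigma+Lp_Q,\qquad a'=p_{\sigma'}+Lp_Q .
$$

Under $\nu$, the variable $(L/m)\operatorname{tr}[E_xZZ^\dagger]$ equals $a(x)$ times a convex combination of variables distributed as $\mathrm{Gamma}(m)/m$. By Jensen's inequality, this combination obeys the Chernoff bounds for a single such variable. It is therefore at least $2$ with probability at most $e^{-m(1-\ln2)}$, and at most $\frac12$ with probability at most $e^{-m(\ln2-1/2)}$. Both bounds are below $e^{-m/6}$. The same applies to $Z'$ and $a'$. With $\beta=2e^{-m/6}\le\frac12$, we obtain

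$$
t\ge\tfrac12\ \text{ where }a>128a',\qquad t\le\beta\ \text{ where }a\le8a'. \tag{8}
$$

*Step 2: construction of $\mathcal C'$.* For a fixed set $B$ and $\lambda=\pm1$,

$$
\mathbb E\exp\!\big(n_0[\lambda\hat P(B)-(e^\lambda-1)p(B)]\big)\le1 .
$$

Average over $B=B(Z,Z')$ under $\pi$. By Markov's inequality, with probability at least $1-\delta$ the $\pi$-average of the exponential is at most $2/\delta$ for both signs. On this event, the inequality $\int F\,d\nu\le\mathrm{KL}(\nu\|\pi)+\ln\int e^F d\pi$ gives, simultaneously for all $\sigma,\sigma'$ and $L$,

$$
\lambda\hat P[t]-(e^\lambda-1)p[t]\le\kappa_L,\qquad\kappa_L=\frac{2md/L+\ln(2/\delta)}{n_0}.
$$

Let $\mathcal C'$ consist of those $\tau\in\mathcal C$ that satisfy

$$
\hat P[t]\le2p_\tau[t]+\kappa_L,\qquad p_\tau[t]\le2\hat P[t]+2\kappa_L \tag{9}
$$

for all $t=t_{\sigma,\sigma',L}$. These constraints are linear in $\tau$, so $\mathcal C'$ is compact and convex. Since $e-1\le2$ and $1-e^{-1}\ge\frac12$, property (a) follows. If no $\tau$ satisfies (9), put $\mathcal C'=\{Q\}$, for which (b) is trivial.

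*Step 3: proof of (b).* Let $\sigma,\sigma'$ satisfy (9), and take $t=t_{\sigma,\sigma',L}$. Then $p_\sigma[t]\le4p_{\sigma'}[t]+4\kappa_L$, and so

$$
a[t]\le4a'[t]+4\kappa_L .
$$

By (8), $a't\le at/8+\beta a'$ pointwise. Since $\sum a'=1+L$, we get

$$
a[t]\le\tfrac12a[t]+4\beta(1+L)+4\kappa_L .
$$

The left side of (7) is at most the sum of $a$ over $\{a>128a'\}$. By (8), this is at most $2a[t]\le16\kappa_L+16\beta(1+L)=\zeta(n_0,L)$. $\square$

We now iterate. Small values of $L$ push the centre down towards $p$, and large values of $L$ locate the underestimated outcomes.

**Lemma 4.** *Let $A=2^{16}$. There are universal constants $C_0$ and $C_1$ such that the following holds whenever $n\ge C_0d\Lambda^2$. From $n$ outcomes one can construct a function $w\ge0$ such that, for every $\rho$, with probability at least $1-\varepsilon$,*

$$
\sum(w-Ap)_+\le\eta'\qquad\text{and}\qquad\sum_{p>Aw}\frac{p^2}{w}\le\eta',\qquad\text{where }\eta'=\frac{C_1d\Lambda^2}{n}. \tag{10}
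$$

*Proof.* Put

$$
J=\lceil\log_2n\rceil,\quad m=\lceil12\ln n\rceil,\quad\delta=\frac{\varepsilon}{J+1},\quad n_1=\Big\lfloor\frac n{2J}\Big\rfloor,\quad n_2=\Big\lfloor\frac n2\Big\rfloor .
$$

For $C_0$ large enough, $n\ge d$ and $n_1\ge n/(4J)$. The quantities $J$, $m$, $\ln d$ and $\ln(2/\delta)$ are all $O(\Lambda)$, and $e^{-m/6}\le n^{-2}$.

Let $\mathcal C_0$ be the set of all states. Apply Lemma 3 successively to $J$ fresh batches of size $n_1$, and then to one of size $n_2$. This gives sets $\mathcal C_0\supseteq\dots\supseteq\mathcal C_{J+1}$ with centres $Q_0,\dots,Q_{J+1}$. Conditioning on the earlier batches at each step shows that all these sets contain $\rho$ with probability at least $1-\varepsilon$. We work on this event, and set

$$
Q=Q_J,\qquad\sigma=Q_{J+1},\qquad w=p_\sigma+p_Q .
$$

*First bound.* For $1\le j\le J$, apply (7) to the pair $(Q_j,\rho)$ with $L=1/256$. This gives

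$$
p_{Q_j}\le128p+\tfrac12p_{Q_{j-1}}+e_j,
$$

where $e_j\ge0$ and $\sum e_j\le\zeta(n_1,1/256)=O(d\Lambda^2/n)$. Summing the geometric series,

$$
\sum(p_Q-256p)_+\le2\zeta(n_1,1/256)+2^{-J}=O(d\Lambda^2/n).
$$

In the last round, (7) for the pair $(\sigma,\rho)$ with $L=1$ gives

$$
\sum(p_\sigma-128p-128p_Q)_+=O(d\Lambda/n).
$$

Since $128+129\cdot256\le A$, the first bound in (10) follows.

*Second bound.* Consider an outcome with $p>Aw$, so that in particular $p>512w$. By (6), $p\le d\,p_Q$. Hence $p_Q>0$ and $512<p/p_Q\le d$. Choose $L\in\{1,2,4,\dots\}$ with $512L<p/p_Q\le1024L$, and note that $L\le d$. Both $128p_\sigma$ and $128Lp_Q$ are less than $p/4$. Therefore

$$
\frac{p^2}{w}\le1024L\,p\le2048L\,\big(p-128p_\sigma-128Lp_Q\big)_+ .
$$

Sum over outcomes and over dyadic $L\le d$, using (7) for the pair $(\rho,\sigma)$:

$$
\sum_{p>Aw}\frac{p^2}{w}\le2048\sum_LL\,\zeta(n_2,L)=O\Big(\frac{md\ln(2d)+d\ln(2/\delta)}{n}+\frac{d^2}{n^2}\Big)=O\Big(\frac{d\Lambda^2}{n}\Big).\qquad\square
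$$

**Proof of Theorem 1.** If $n$ is below a large constant times $d\Lambda^2$, take $R=2$, which is an upper bound on $h^2$. Otherwise split the data into halves, and allow failure probability $\varepsilon/2$ for each.

From the first half, obtain $w$ and $\eta'$ by Lemma 4. Let $\eta=O(d\Lambda/n)$ be the value that Lemma 2 prescribes for the second half. Apply Lemma 1 with $v_0=q+w$, and compute $S$ from the second half by Lemma 2. Set

$$
R=2AS+\eta+\eta' .
$$

With probability at least $1-\varepsilon$, the conclusions of Lemmas 2 and 4 both hold. By Lemma 1 and the first bound in (10), we then have $v\le A(p+q)+u$ with $\sum u\le\eta+\eta'$. So (5) gives $h^2(\rho,\hat\sigma)\le R$.

For the other direction, we distinguish two kinds of outcome. Where $p\le Av$, we have $p+q\le(A+1)v$, and (3) gives $(p-q)^2/v\le2(A+1)(\sqrt p-\sqrt q)^2$. Where $p>Av$, we have $p>Aw$ and $p>q$, so $(p-q)^2/v\le p^2/w$. The second bound in (10) now yields

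$$
\xi\le2(A+1)\,h^2(\rho,\hat\sigma)+\eta' .
$$

Together with $S\le3\xi+2\eta$, this proves (1). $\square$

### Adapting to the rank

It remains to supply low-rank estimates. The following lemma is a standard result in the style of Le Cam and Birgé [20]. We include its short proof.

**Lemma 5.** *Let $\mathcal N$ be a finite set of distributions. From $n$ samples of an arbitrary distribution $p$ one can select $\hat q\in\mathcal N$ such that, with probability at least $1-\varepsilon$,*

$$
h(p,\hat q)\le11\min_{q\in\mathcal N}h(p,q)+\sqrt{60\ln(|\mathcal N|/\varepsilon)/n}.
$$

*Proof.* For $q\ne q'$, put $f=(q'-q)/(q'+q)$ and $\Delta(q,q')=\sum(q'-q)^2/(q'+q)$. Say that $q'$ *beats* $q$ if $\hat P[f]\ge0$. In every pair, at least one member beats the other. Let $g(q)$ be the largest $\Delta(q,q')$ over those $q'$ that beat $q$, or zero if there are none. Let $\hat q$ minimise $g$. Then $\Delta(q,\hat q)\le g(q)$ for every $q$.

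Let $q$ be closest to $p$, at distance $h_0$, and suppose that $\Delta=\Delta(q,q')\ge100h_0^2$. We have $|f|\le1$, $q[f]=-\Delta/2$ and $q[f^2]\le\Delta$. The triangle and Cauchy–Schwarz inequalities give

$$
p[f^2]\le(h_0+\sqrt\Delta)^2\le1.21\Delta,\qquad p[f]\le-\Delta/2+h_0(h_0+2\sqrt\Delta)\le-0.29\Delta .
$$

Hence $p[e^{f/10}]\le1+p[f]/10+p[f^2]/100\le e^{-\Delta/60}$, and $q'$ beats $q$ with probability at most $e^{-n\Delta/60}$. By a union bound, with probability at least $1-\varepsilon$,

$$
g(q)\le\max\{100h_0^2,\ 60\ln(|\mathcal N|/\varepsilon)/n\}.
$$

The claim follows from $h(q,\hat q)^2\le\Delta(q,\hat q)$ and the triangle inequality. $\square$

**Proof of Corollary 1.** If $n\le 2d$, let $\Gamma$ be the set of all states. Assume now that $n>2d$.

The states of rank at most $r$ are the matrices $FF^\dagger$ with $F\in\mathbb C^{d\times r}$ and $\|F\|_2=1$. Since $\sqrt{p_{FF^\dagger}(x)}=\|E_x^{1/2}F\|_2$, we have

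$$
h(FF^\dagger,F'F'^\dagger)\le\|F-F'\|_2 .
$$

These states therefore have an $n^{-1/2}$-net in $h$ with at most $(3\sqrt n)^{2rd}$ elements.

For each $r$, apply Lemma 5 to this net, using the first half of the data and failure probability $\varepsilon/(2d)$. This gives a state $\hat\sigma_r$ with

$$
h^2(\rho,\hat\sigma_r)\le C\big(h_r(\rho)^2+rd\Lambda/n\big).
$$

Apply Theorem 1 to each $\hat\sigma_r$, using the second half and failure probability $\varepsilon/(2d)$, to obtain $R_r$. As $d\le n$, this changes $\Lambda$ only by a constant factor. Define

$$
\Gamma=\bigcap_{r=1}^d\{\sigma:h^2(\sigma,\hat\sigma_r)\le R_r\}.
$$

This set is convex because $h^2$ is convex in $\sigma$. With probability at least $1-\varepsilon$, all $2d$ conclusions hold. Then $\rho\in\Gamma$ and $\operatorname{diam}_h(\Gamma)^2\le4\min_rR_r$, which is (2).

Finally, let $\rho_r$ be the normalised truncation of $\rho$ to its $r$ largest eigenvalues. Then $\rho\ge(1-\tau_r)\rho_r$, so $\sum\sqrt{p_\rho p_{\rho_r}}\ge\sqrt{1-\tau_r}\ge1-\tau_r$. Hence $h_r(\rho)^2\le2\tau_r$. $\square$

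## 2 Lower Bounds

We prove Theorem 3 with the usual second-moment and Assouad arguments [21].

For a pair $j=(a,b)$ with $a<b$, let $G_j=|a\rangle\langle b|+|b\rangle\langle a|$. Given $N$ such pairs, consider the POVM

$$
E_{j,y}=\frac{\mathbf 1+yG_j}{2N},\qquad y=\pm1. \tag{11}
$$

If $\operatorname{tr}[G_j\sigma]=\gamma s_j$ with $s\in\{\pm1\}^N$, the outcome distribution is $P_s(j,y)=(1+y\gamma s_j)/(2N)$. Let $P_0$ be the uniform distribution, and let $H(s,s')$ be the Hamming distance. Direct calculation and (3) give

$$
\sum\frac{P_sP_{s'}}{P_0}=1+\frac{\gamma^2\,s\cdot s'}{N},\qquad h^2(P_s,P_0)\ge\frac{\gamma^2}{4}, \tag{12}
$$

$$
\frac{\gamma^2H(s,s')}{N}\le h^2(P_s,P_{s'})\le\frac{2\gamma^2H(s,s')}{N}. \tag{13}
$$

**Part 1.** Use all $N=d(d-1)/2$ pairs. The pure state $\rho_0=|1\rangle\langle1|$ produces $P_0$. The operator

$$
\sigma_s=\frac{\mathbf 1}{d}+\frac\gamma2\sum_js_jG_j
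$$

produces $P_s$, and it is a state if $\gamma\le2/d^2$. Choose $\gamma^2=\sqrt N/(4n)$, which is admissible for $n\ge d^{10}$.

Let $\bar P$ be the average of $P_s^{\otimes n}$ over uniformly random $s$. By (12),

$$
1+\chi^2(\bar P\|P_0^{\otimes n})\le\mathbb E_{s,s'}\,e^{n\gamma^2s\cdot s'/N}\le e^{n^2\gamma^4/(2N)}=e^{1/32}.
$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac1{10}$.

Under $\bar P$, the region contains some $\sigma_s$ with probability at least $1-\varepsilon$. Under $\rho_0$, it therefore contains both $\rho_0$ and some $\sigma_s$ with probability at least $1-2\varepsilon-\frac1{10}\ge\frac7{10}$. Its squared diameter is then at least $\gamma^2/4\ge cd/n$.

**Part 2.** Use the $N=r(d-r)$ pairs with $a\le r<b$. Regard $s$ as a $(d-r)\times r$ matrix, and let

$$
F_s=\begin{pmatrix}\mathbf 1_r\\ \alpha s\end{pmatrix},\qquad\sigma_s=\frac{F_sF_s^\dagger}{r+\alpha^2N}.
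$$

These states have rank $r$ and produce $P_s$ with $\gamma=2\alpha/(r+\alpha^2N)$. Every value $\gamma^2\le1/(rN)$ is attainable, so we may choose $\gamma^2=N/(200n)$.

If $H(s,s')=1$, then (13) and subadditivity of $h^2$ bound the total variation distance between $P_s^{\otimes n}$ and $P_{s'}^{\otimes n}$ by $\sqrt{2n\gamma^2/N}=\frac1{10}$. For uniformly random $s$, any guess $\hat s$ thus has each coordinate wrong with probability at least $0.45$. Since $H\le N$, it follows that $H(s,\hat s)\ge N/10$ with probability at least $\frac13$.

Let $\hat s$ be the first sign vector whose state lies in $\Gamma$, or an arbitrary one if there is none. For some $s$, with probability at least $\frac13-\varepsilon\ge\frac15$, the region contains $\sigma_s$ and $H(s,\hat s)\ge N/10$. It then also contains $\sigma_{\hat s}$. By (13), its squared diameter is at least $\gamma^2/10\ge c\,rd/n$.

**Part 3.** Keep the pairs and states of part 1, but measure two copies with the POVM

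$$
E_{j,j',y}=\frac{\mathbf 1+y\,G_j\otimes G_{j'}}{2N^2}.
$$

The outcome distributions have the form above, with $(N,\gamma,s)$ replaced by $(N^2,\gamma^2,s\otimes s)$. Choose $\gamma^4=N/(32n)$, which is admissible for $n\ge d^{10}$. Now

$$
1+\chi^2(\bar P\|P_0^{\otimes n})\le\mathbb E_{s,s'}\,e^{n\gamma^4(s\cdot s')^2/N^2}\le\Big(1-\frac{2n\gamma^4}{N}\Big)^{-1/2}=\sqrt{\frac{16}{15}} .
$$

The second inequality holds because the even moments of $s\cdot s'/\sqrt N$ are at most those of a standard Gaussian. The total variation distance is again below $\frac1{10}$. The argument of part 1 gives squared diameter at least $\gamma^4/4\ge cd^2/n$. $\square$

## 3 Remarks

*Likelihood regions do not adapt.* Take the POVM (11) with all pairs, and the pure state $\rho_0$. Every sufficiently small vector of biases $(\operatorname{tr}[G_j\sigma])_j$ is produced by some state. As $n\to\infty$, the maximum likelihood estimate therefore matches the empirical biases with probability tending to one. By the central limit theorem, $4n\,h^2(\rho_0,\hat\sigma_{\mathrm{ML}})$ converges to a chi-squared variable with $d(d-1)/2$ degrees of freedom. A confidence region containing this estimate thus has squared diameter of order at least $d^2/n$ for large $n$. This applies to likelihood-ratio regions [2] and to regions built from upper level sets of the density $\mu_{B^n}$ of Ref. [1].

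*Trace distance.* If $\rho$ has rank $r$, then $\sigma-\rho$ is traceless and has at most $r$ negative eigenvalues. Hence $\|\sigma-\rho\|_1\le2\sqrt r\,\|\sigma-\rho\|_2$ for every state $\sigma$. For a 4-design POVM, $\|\sigma-\rho\|_2\le3\sum|p_\sigma-p_\rho|$ [15]. Together these give the value $\kappa=12\sqrt r$ quoted in the main text.

*Fixed settings.* Suppose that setting $j$, with POVM $\{E^{(j)}_x\}$, was used $n_j\ge6\Lambda$ times, where $\sum_jn_j=n$. Draw $\lfloor n/2\rfloor$ settings independently with probabilities $n_j/n$, and assign to each an unused recorded outcome of that setting. By Chernoff's bound, the supply for setting $j$ runs out with probability at most $e^{-n_j/6}$. Except on an event of probability at most $\varepsilon$, the result coincides with a sequence of independent outcomes of the POVM $\{(n_j/n)E_x^{(j)}\}$. Our results therefore apply to this POVM, with failure probability $2\varepsilon$.

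*Other tomographic problems.* The proofs of Theorems 1 and 2 use only three facts. The unknown lies in a compact convex set of positive semidefinite $d\times d$ matrices, the operators $E_x$ are positive semidefinite, and $\sum_x\operatorname{tr}[E_x\sigma]=1$ on that set. Both theorems therefore hold for process tomography with independent single uses of the channel, with $d$ replaced by the size of the Choi matrix.
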